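# Loss of anonymity when only some pairs of users look alike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatzikokolakis, Palamidessi and Panangaden proved that a symmetric channel whose rows all agree within a factor $\gamma>1$ has capacity at most an explicit constant $B(\gamma)$. We consider arbitrary finite channels and require agreement only along the edges of a graph $G$. We prove that the capacity is at most $B(\gamma)+\ln\alpha(G)$, where $\alpha(G)$ is the independence number. No smaller function of $\gamma$ and $\alpha(G)$ is a valid bound. The proof rests on a capacity inequality for arbitrary pairwise bounds on likelihood ratios. We also apply this inequality to differentially private protocols with $N$ participants holding one of $q$ values each. For $\gamma\le\kappa q$, we show that their largest capacity is $B\big((q\gamma/(q+\gamma-1))^N\big)$, up to an additive constant depending only on $\kappa$.

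## 1 Introduction

An anonymity protocol receives an event $a\in\mathcal A$ that should stay secret, such as the identity of a sender, and shows the attacker an observable $o\in\mathcal O$. If this happens with probability $W(o|a)$, then $W$ is a channel. Chatzikokolakis, Palamidessi and Panangaden [1] measure the loss of anonymity by the capacity $C$ of this channel. The measure is therefore independent of the habits of the users.

The whole matrix is often unavailable, and one only knows that certain rows are similar. In [1] a protocol is called *partially anonymous*, with parameter $\gamma>1$, if $W(o|a)\le\gamma W(o|b)$ for all $o,a,b$. Theorem 17 of [1] states that if the matrix is also symmetric (its rows are permutations of each other, and so are its columns), then, in nats,
$$C\le B(\gamma):=c_\gamma-1-\ln c_\gamma,\qquad c_\gamma=\frac{\ln\gamma}{\gamma-1}.\tag{1}$$

A guarantee for all pairs is a lot to ask. In a network, a sender may resemble the nearby senders and be easy to tell from the remote ones. In an election, two lists of votes may look alike only when they differ in few positions. A single pair with disjoint observables already makes (1) inapplicable. In this paper we study the capacity when only some pairs are protected.

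### 1.1 Contribution

All channels are finite, and no symmetry is assumed.

- Our main result is Theorem 8. If the ratio bound $\gamma$ holds along the edges of a graph $G$, then
$$C\le B(\gamma)+\ln\alpha(G).$$
Thus, if among any $k+1$ users some two look alike, the loss is at most $B(\gamma)+\ln k$. This is optimal for every $\gamma>1$ and $k\ge1$.
- We derive it from a bound in which each pair of users may have its own ratio (Theorem 5).
- We consider $N$ participants with $q$ possible values each, when changing one value alters probabilities by a factor of at most $\gamma$. For $\gamma\le\kappa q$ we determine the worst-case capacity up to an additive constant depending only on $\kappa$ (Theorem 12). For fixed $q$ and $\gamma$ it is
$$N\ln\frac{q\gamma}{q+\gamma-1}-\ln N+O(1).$$

### 1.2 Related work

Partial anonymity is now usually called local differential privacy. Kairouz, Oh and Viswanath [2] described its extremal mechanisms. Wang et al. [3] found the largest mutual information under a uniform input, and bounded it by $B(\gamma)$. Any rational input distribution becomes uniform after duplicating users, so their result already removes the symmetry assumption from (1). We therefore claim no novelty for the case $\alpha(G)=1$.

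Ratio bounds that depend on the pair were studied as metric privacy in [4]. For a graph, the known bound can be applied piece by piece. A partition into $m$ cliques gives $B(\gamma)+\ln m$. However, the least such $m$ is unbounded even when $\alpha(G)=2$, since triangle-free graphs have unbounded chromatic number. Using a maximal independent set as a dominating set gives $\min\{\ln\gamma,B(\gamma^2)\}+\ln\alpha(G)$. For large $\gamma$ this exceeds our bound by $\ln\ln\gamma+1+o(1)$.

The condition on $N$ participants is differential privacy [5]. McGregor et al. [6] bounded the mutual information by $O(N\ln\gamma)$; see also De [7]. Following Barthe and Köpf [8], Alvim et al. [9] proved the bound $N\ln(q\gamma/(q+\gamma-1))$ for min-entropy leakage, for which it is exact. It also bounds the Shannon capacity. We lower it by a logarithmic term and give a matching construction.

Several tools are borrowed. The quadratic form in Corollary 6 is of the kind studied by Motzkin and Straus [10] and by Leinster and Meckes [11], and we estimate it by positive definiteness, in the spirit of Delsarte [12]. Lemma 4 uses a raise-and-freeze process like those of primal-dual algorithms. Distances to well-separated codewords are used in [6,7]. Our construction also uses random coding with expurgation, exponential weights [13], an output that refuses to answer [14], and amplification of privacy by sampling [15].

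### 1.3 Plan of the paper

Section 2 fixes the notation. Section 3 proves the general inequality, and Section 4 applies it to graphs. Section 5 treats protocols with many participants, and Section 6 constructs the protocols needed for the lower bound.

## 2 Preliminaries on information theory

Logarithms are natural, and $h_2$ is the binary entropy. An input distribution $p$ and a channel $W$ define random variables $A,O$ with
$$I(A;O)=H(A)-H(A|O)=\sum_{o,a}p(a)W(o|a)\ln\frac{W(o|a)}{\sum_bp(b)W(o|b)}.$$
The capacity is $C=\max_pI(A;O)$.

We have $1/\gamma<c_\gamma<1$ and $c_\gamma+\ln\gamma=\gamma c_\gamma$. In particular $0\le B(\gamma)\le\ln\gamma$. Moreover, uniformly in $\gamma>1$,
$$B(\gamma)=\ln\gamma-\ln(1+\ln\gamma)+O(1),\tag{2}$$
because the error is continuous and tends to $0$ as $\gamma\to1$ and to $-1$ as $\gamma\to\infty$.

We will need a standard variant of Fano's inequality.

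**Lemma 1.** *If $A$ takes at most $m$ values and $\Pr(O\ne O')\le\eta\le1/2$, then $H(A|O)\le H(A|O')+h_2(\eta)+\eta\ln m$.*

PROOF. Let $E$ be the indicator of $O\neq O'$. Then $H(A|O)\le H(E)+H(A|O,E)$. The event $E=1$ contributes at most $\eta\ln m$ to the last term. The event $E=0$ contributes at most $H(A|O',E)\le H(A|O')$. ∎

## 3 Loss of anonymity under pairwise constraints

We first let every pair of users have its own guarantee.

**Definition 2.** A *constraint* is a symmetric function $d:\mathcal A^2\to[0,\infty]$ with $d(a,a)=0$. A channel *respects* $d$ if $W(o|b)\ge e^{-d(a,b)}W(o|a)$ for all $o,a,b$. For $c>0$, the *similarity* of two users is
$$k_c(a,b)=\min\{c,\ (c+d(a,b))e^{-d(a,b)}\},$$
with value $0$ when $d(a,b)=\infty$.

Next we count the users, discounting those that are similar.

**Definition 3.** A function $f:\mathcal A\to[0,\infty)$ is a *packing* for $k_c$ if there is a total order $\preceq$ on $\mathcal A$ such that
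$$\sum_{b\preceq a}k_c(a,b)f(b)\le1\qquad\text{whenever }f(a)>0.$$
We write $S(k_c)$ for the supremum of $\sum_af(a)$ over all packings.

The next lemma will turn an input distribution into a packing.

**Lemma 4.** *If $p(a)>0$ for all $a$, there is $u:\mathcal A\to(0,\infty)$ with*
$$\sum_bp(b)\,k_c(a,b)\min\{u(a),u(b)\}=1\qquad\text{for all }a.\tag{3}$$

PROOF. Let all values $u(a)$ start at $0$ and grow at unit speed. Freeze $u(a)$ at the first time its sum in (3) equals $1$. This sum is continuous in time and is at least $c\,p(a)u(a)$, so freezing occurs at a finite positive time. From then on, every value that is still growing is at least $u(a)$. Hence the sum for $a$ never changes again. ∎

**Theorem 5.** *If a channel respects $d$, then for every $c>0$*
$$C\le c-1+\ln S(k_c).$$

PROOF. Fix $p$ and discard the users of probability zero. A packing on the remaining users extends by zero to $\mathcal A$. Take $u$ from Lemma 4.

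Let $w\ge0$ be a nonzero function with $w(b)\ge e^{-d(a,b)}w(a)$ for all $a,b$, and put $T=\sum_bp(b)w(b)$. We claim that
$$\sum_bp(b)w(b)\ln\frac{w(b)}T\le\sum_bp(b)w(b)\big(c-1+\ln u(b)\big).\tag{4}$$
Both sides are homogeneous in $w$. So we may assume that $w\le u$, with equality at some user $a$.

Fix $b$, and write $m=\min\{u(a),u(b)\}$ and $d=d(a,b)$. Then $w(b)$ lies in $[e^{-d}m,\,u(b)]$. The function
$$F_b(z)=z\Big(c+\ln\frac{u(b)}z\Big),\qquad F_b(0)=0,$$
is concave. At the ends of the interval it satisfies
$$F_b(e^{-d}m)\ge(c+d)e^{-d}m,\qquad F_b(u(b))\ge cm.$$
Therefore $F_b(w(b))\ge k_c(a,b)\,m$, and (3) gives $\sum_bp(b)F_b(w(b))\ge1$. The right side of (4) minus the left side is
$$\sum_bp(b)F_b(w(b))-T+T\ln T\ \ge\ 1-T+T\ln T\ \ge\ 0.$$
This proves the claim.

Now sum (4) over the nonzero columns $w=W(o|\cdot)$. Each row sums to $1$, so by Jensen's inequality
$$I(A;O)\le c-1+\sum_bp(b)\ln u(b)\le c-1+\ln\sum_bp(b)u(b).$$
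Finally, order the users by nondecreasing $u$. Keeping only the terms $b\preceq a$ in (3) shows that $f=pu$ is a packing. ∎

For computations it is convenient to eliminate the order. Define
$$\mathcal E(k_c)=\min_p\sum_{a,b}p(a)p(b)k_c(a,b),$$
where $p$ ranges over the distributions on $\mathcal A$.

**Corollary 6.** *If a channel respects $d$, then $C\le c-1+\ln(2/\mathcal E(k_c))$ for every $c>0$.*

PROOF. A packing $f$ of total mass $m$ satisfies
$$m^2\mathcal E(k_c)\le\sum_{a,b}f(a)f(b)k_c(a,b)\le2\sum_af(a)\sum_{b\preceq a}k_c(a,b)f(b)\le2m.$$
Hence $S(k_c)\le2/\mathcal E(k_c)$. ∎

## 4 Partial anonymity on a graph

We now suppose that some pairs have a common guarantee and the others have none.

**Definition 7.** Let $G$ be a graph on $\mathcal A$. A protocol is *$\gamma$-partially anonymous on $G$* if $W(o|a)\le\gamma W(o|b)$ for all $o$ and all adjacent $a,b$.

The complete graph gives the notion of [1]. Recall that $\alpha(G)$ is the largest size of a set of pairwise non-adjacent vertices.

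**Theorem 8.** *Let $\gamma>1$. Every protocol that is $\gamma$-partially anonymous on $G$ satisfies*
$$C\le B(\gamma)+\ln\alpha(G).$$
*For every integer $k\ge1$, the supremum of $C$ over all such protocols and all graphs with $\alpha(G)=k$ equals $B(\gamma)+\ln k$.*

PROOF. Let $d=\ln\gamma$ on edges and $d=\infty$ on distinct non-adjacent pairs. Take $c=c_\gamma$. Since $c+\ln\gamma=\gamma c$, we have $k_c(a,b)=c$ whenever $a,b$ are equal or adjacent.

Given a packing $f$, empty its support as follows. Select the last remaining user in the order, delete it together with its remaining neighbours, and repeat. By Definition 3, each round deletes mass at most $1/c$. The selected users are pairwise non-adjacent, so there are at most $\alpha(G)$ rounds. Thus $S(k_c)\le\alpha(G)/c$, and Theorem 5 gives the bound.

For sharpness we use two-valued rows, as in [1,3]. Let inputs and outputs be $\mathbb Z_n$, let $0<j<n$, and put $z=1+(\gamma-1)j/n$. Define
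$$W(o|a)=\begin{cases}\gamma/(nz)&\text{if }o-a\in\{0,\dots,j-1\},\\ 1/(nz)&\text{otherwise.}\end{cases}\tag{5}$$
A uniform input gives
$$I(A;O)=\gamma c_\gamma(1-1/z)-\ln z.$$
Since $1<\gamma c_\gamma<\gamma$, we can choose $j,n$ so that $z$ tends to $\gamma c_\gamma$ from above. The information then tends to $B(\gamma)$. Now take $k$ copies of (5) with disjoint inputs and disjoint outputs. This adds $\ln k$ to the information, and the graph is a disjoint union of $k$ cliques. ∎

The theorem also bounds the relative loss of anonymity. Suppose that the information $R$ revealed by design is determined both by the input and by the output. By Theorem 3 of [1], the conditional capacity is the largest capacity of the sub-channels on the classes $\mathcal A_r$ of inputs with $R=r$. It is therefore at most $B(\gamma)+\max_r\ln\alpha(G_r)$, where $G_r$ is the graph induced on $\mathcal A_r$.

One may ask whether a different graph parameter does better when $G$ is not a union of cliques. For large $\gamma$ and large groups of users, there is almost nothing to gain. Let $G^{(n)}$ be obtained by replacing each vertex of $G$ with a clique of $n$ users, and joining the cliques of adjacent vertices completely. Then $\alpha(G^{(n)})=\alpha(G)$.

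**Proposition 9.** *Let $G$ be any graph with $\alpha(G)\le\ln\gamma$. The supremum of $C$, over all $n$ and all $\gamma$-partially anonymous protocols on $G^{(n)}$, is at least*
$$B(\gamma)+\ln\alpha(G)-\frac{1+2\ln\gamma}\gamma.$$

PROOF. Put $\alpha=\alpha(G)$. On the cliques of a maximum independent set, let $W$ consist of $\alpha$ disjoint copies of (5), with $z\ge\gamma c_\gamma$. Let $U$ be uniform on the $\alpha n$ outputs. Then $W/U\le\alpha/c_\gamma\le\gamma$.

Give these users the rows $(1-1/\gamma)W+U/\gamma$, and give all other users the row $U$. Every row is within a factor $\gamma$ of $U$, and mixing preserves the ratio bound within each clique. So the protocol is $\gamma$-partially anonymous on $G^{(n)}$.

Take the input uniform on the chosen cliques, and let $I\le\ln\gamma$ be the information given by $W$. Revealing which term of the mixture was used adds at most $h_2(1/\gamma)\le(1+\ln\gamma)/\gamma$ to the information. Hence
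$$C\ge(1-1/\gamma)I-h_2(1/\gamma)\ge I-\frac{1+2\ln\gamma}\gamma.$$
As before, $I$ can approach $B(\gamma)+\ln\alpha$. ∎

## 5 Protocols with many participants

Consider an election with $N\ge1$ voters and $q\ge2$ candidates, so that $\mathcal A=\mathbb Z_q^N$. We require the ratio bound $\gamma=e^\varepsilon>1$ for inputs that differ in one coordinate. Equivalently, the protocol respects the constraint $d$ equal to $\varepsilon$ times the Hamming distance. Let $C(N,q,\gamma)$ be the supremum of the capacities of these protocols, and put
$$\lambda=\frac{q\gamma}{q+\gamma-1},\qquad\Lambda=\lambda^N,\qquad\delta=\frac{q-1}{q+\gamma-1}.$$
As a function of $\varepsilon$, $\ln\lambda$ vanishes at $0$ and has the decreasing derivative $\delta$. Consequently
$$\delta N\varepsilon\le\ln\Lambda\le N\varepsilon.\tag{6}$$

Distant inputs now retain some similarity, and Theorem 5 can exploit it.

**Proposition 10.** *For all $N\ge1$, $q\ge2$ and $\gamma>1$,*
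$$C(N,q,\gamma)\le\ln\Lambda-\ln(N\varepsilon)+\ln(2/\delta^2).$$

PROOF. We apply Corollary 6 with $c=1$, so that $k_1=(1+d)e^{-d}$.

Choose unit vectors $v_s$, $s\in\mathbb Z_q$, with pairwise inner products $1/\gamma$. Their average $\bar v$ satisfies $\langle v_s,\bar v\rangle=\|\bar v\|^2=1/\lambda$. Put $w_s=\lambda\bar v-v_s$. Then
$$\langle w_s,v_t\rangle=1-\langle v_s,v_t\rangle,\qquad\langle w_s,w_t\rangle=\lambda-2+\langle v_s,v_t\rangle,\qquad\langle w_s,\bar v\rangle=1-1/\lambda.$$
Define
$$\Psi(a)=\sum_{i=1}^Nv_{a_1}\otimes\dots\otimes v_{a_{i-1}}\otimes w_{a_i}\otimes v_{a_{i+1}}\otimes\dots\otimes v_{a_N}.$$
If $a,b$ differ in $r$ coordinates, expansion gives
$$\begin{aligned}\langle\Psi(a),\Psi(b)\rangle&=\gamma^{-r}\big[(N-r)(\lambda-1)+r(\gamma(\lambda-2)+1)+r(r-1)(\gamma-1)^2\big]\\&\le\gamma^{-r}\big[N(\lambda-1)+Nr(\gamma-1)^2\big]\\&\le\frac{N(\gamma-1)^2}{\varepsilon}\,k_1(a,b).\end{aligned}$$
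The first inequality uses $\lambda\le\gamma$ and $r\le N$. The second uses $\lambda-1=\delta(\gamma-1)$ and $\delta\varepsilon\le\gamma-1$.

On the other hand, $\langle\Psi(a),\bar v^{\otimes N}\rangle=N\delta(\gamma-1)/\Lambda$ for every $a$, and $\|\bar v^{\otimes N}\|^2=1/\Lambda$. By Cauchy–Schwarz, every distribution $p$ satisfies
$$\Big\|\sum_ap(a)\Psi(a)\Big\|^2\ge\frac{N^2\delta^2(\gamma-1)^2}\Lambda.$$
Together the two estimates give $\mathcal E(k_1)\ge N\varepsilon\delta^2/\Lambda$. ∎

From now on we fix $\kappa\ge1$, and all implied constants depend only on $\kappa$. Note that $\gamma\le\kappa q$ implies $\delta\ge\delta_0:=1/(1+2\kappa)$. The following converse is proved in Section 6.

**Proposition 11.** *If $\gamma\le\kappa q$, then $C(N,q,\gamma)\ge\ln\Lambda-\ln(1+N\varepsilon)-O(1)$.*

The two bounds say that formula (1) gives the right answer once $\gamma$ is replaced by $\Lambda$.

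**Theorem 12.** *For every $\kappa\ge1$ there is a constant $\Gamma(\kappa)$ such that, for all $N\ge1$, $q\ge2$ and $1<\gamma\le\kappa q$,*
$$\big|C(N,q,\gamma)-B(\Lambda)\big|\le\Gamma(\kappa).$$

PROOF. All likelihood ratios are at most $\gamma^N$, so both quantities lie in $[0,N\varepsilon]$. This settles the case $N\varepsilon\le1$. Otherwise (2) and (6) give $B(\Lambda)=\ln\Lambda-\ln(N\varepsilon)+O(1)$, and Propositions 10 and 11 apply. ∎

In particular, one absolute constant serves for all $N$, all $q$ and all $\varepsilon\le1$. We have not tried to make it small. Some restriction on $\gamma$ is necessary: as $\gamma\to\infty$ the capacity tends to $\ln q^N$, and $\ln q^N-B(q^N)$ is unbounded.

For example, take two candidates and $\gamma=3$. Applying (1) with the global ratio $3^N$ bounds the loss by about $1.10$ nats per voter. Flipping each vote independently with probability $1/4$ attains the min-entropy bound of [9], but its Shannon capacity is only about $0.13$ nats per voter. The true worst case is $N\ln(3/2)-\ln N+O(1)$, or about $0.41$ nats per voter.

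## 6 Constructing protocols with nearly maximal loss

Our protocol tries to announce a codeword close to its input, and otherwise outputs a rejection $\bot$. The difficulty is that the probability of $\bot$ must also obey the ratio bound, while being tiny at the codewords. We build the code on blocks of coordinates of growing length. After each block except the last, we replace most rejections near the code by a new output. That output loses only the information in the blocks treated so far.

### 6.1 Schemes

A *block* is a space $Q=\mathbb Z_q^n$ with its own parameters $n$, $q$ and $\gamma=e^\varepsilon\le\kappa q$, and with the metric $d$ of Section 5. Its *length* is $n\varepsilon$, and $\Lambda_Q=\lambda^n$. For $Y$ uniform on $Q$ and any $y\in Q$, we have $\mathbb Ee^{-d(y,Y)}=1/\Lambda_Q$. A product $\Omega$ of blocks carries the sum of their metrics, and $\Lambda_\Omega$ is the product of their $\Lambda_Q$. The empty product is a single point.

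Our channels take an extra input $x\in X$, which represents distance accumulated in later blocks. The set $X$ is either $[0,\infty)$ or, when all blocks have the same $\varepsilon$, the set $\{0,\varepsilon,2\varepsilon,\dots\}$. On $\Omega\times X$ we use the metric $d(a,a')+|x-x'|$.

**Definition 13.** A *scheme* on $\Omega$ consists of a nonempty code $K\subseteq\Omega$, a function $t:\Omega\to[0,\infty)$, and a channel $V(o|a,x)$ with positive entries and finitely many outputs, including $\bot$. We require that:

1. $\ln V(o|\cdot)$ is $1$-Lipschitz for each $o\ne\bot$;
2. $V(\bot|a,x)$ is nondecreasing in $x$, and $1-V(\bot|a,x)\le e^{-x}t(a)$.

We track the following parameters.

| Parameter | Definition |
|---|---|
| slope $\sigma$ | Lipschitz constant of $\ln V(\bot\mid\cdot)$ |
| rejection $\beta$ | $\max_{a\in K}V(\bot\mid a,0)$ |
| density $s$ and peak $t^*$ | average and maximum of $t$ |
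| waste $\omega$ | $s\Lambda_\Omega/\lvert K\rvert$ |
| equivocation $h$ | $H(A\mid O)$ for $A$ uniform on $K$ and $x=0$ |

If $\sigma\le1$ and $s>0$, then $V(\cdot|\cdot,0)$ respects $d$, and the uniform input on $K$ gives
$$I(A;O)=\ln\Lambda_\Omega+\ln s-\ln\omega-h.\tag{7}$$

The first operation on schemes adds a block.

**Lemma 14.** *Consider a scheme on $\Omega$ with $\sigma\le1$ and $s>0$, a block $Q$, an integer $M\ge1$, and numbers $r,\eta>0$. Put $s'=Ms/\Lambda_Q$, and let $Y$ be uniform on $Q$. Assume that*

*(a) $8M\Pr(d(0,Y)<2r)\le1$;*

*(b) $s'e^r\ge t^*\ln(2|Q||\Omega|)$;*

*(c) $\eta\ge10s'$ and $\eta+\beta\le1/2$.*

*Then there is a scheme on $Q\times\Omega$ with density $s'$, waste $\omega$, peak at most $t^*+5s'$, and slope at most $\sigma+20s'/\eta$. Its code $K'$ has $M$ distinct $Q$-components, and its equivocation is at most*
$$h+h_2(\eta+\beta)+(\eta+\beta)\ln|K'|.$$

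PROOF. Draw $2M$ independent uniform points $(b_i,z_i)\in Q\times\Omega$. For fixed $(y,a)$, consider
$$Z=\sum_i\min\{e^{-d(y,b_i)},e^{-r}\}\,t(a-z_i).$$
Its mean is at most $2s'$, and its terms are independent and lie in $[0,\mu]$, where $\mu=e^{-r}t^*$. From $e^v\le1+2v$ on $[0,1]$ we get $\mathbb Ee^{Z/\mu}\le e^{4s'/\mu}$. Hence $\Pr(Z>5s')\le e^{-s'/\mu}$. By (b), with probability at least $1/2$ we have $Z\le5s'$ for all $(y,a)$.

By (a), the expected number of pairs with $d(b_i,b_j)<2r$ is at most $M/4$. So with probability at least $3/4$ there are at most $M$ such pairs. Fix an outcome with both properties. Delete one point from each close pair, and keep $M$ of the remaining points. If $b_i$ is a kept point nearest to $y$, all other kept points are at distance at least $r$ from $y$. Therefore
$$\sum_{j\ne i}e^{-d(y,b_j)}t(a-z_j)\le5s'.\tag{8}$$

Define
$$K'=\{(b_i,a+z_i):1\le i\le M,\ a\in K\},\qquad t'(y,a)=\sum_ie^{-d(y,b_i)}t(a-z_i).$$
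The density, waste and peak are as stated. For $o\ne\bot$, give the output $(i,o)$ the probability
$$(1-\eta)\,V\big(o\,\big|\,a-z_i,\ x+d(y,b_i)\big)$$
at the input $P=(y,a,x)$. Its logarithm is $1$-Lipschitz. Give $\bot$ the remaining mass $U(P)$. This is nondecreasing in $x$, and $1-U\le e^{-x}t'$.

We must check that $U$ is positive and bound its slope. For every $i$ we can write $U=U_i-F_i$, where
$$U_i=\eta+(1-\eta)V\big(\bot\,\big|\,a-z_i,\ x+d(y,b_i)\big)$$
and $F_i$ is the total mass of the outputs $(j,o)$ with $j\ne i$. The function $\ln U_i$ is $\sigma$-Lipschitz. Given $P$, choose $i$ as in (8). Then $F_i(P)\le5s'$ and $U(P)\ge\eta/2>0$. For $P'$ at distance $\Delta$ from $P$, the same $i$ gives
$$\begin{aligned}U(P')&\le e^{\sigma\Delta}U_i(P)-e^{-\Delta}F_i(P)\\&=e^{\sigma\Delta}\big[U(P)+(1-e^{-(1+\sigma)\Delta})F_i(P)\big]\\&\le e^{\sigma\Delta}U(P)\,(1+20\Delta s'/\eta).\end{aligned}$$
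This proves the bound on the slope.

Finally, at the codeword $(b_i,a+z_i)$ and $x=0$, compare the new output with an ideal output $(i,o)$, where $o$ has law $V(\cdot|a,0)$. The two can be coupled to agree with probability at least $(1-\eta)(1-\beta)$. The ideal output has equivocation $h$, so Lemma 1 completes the proof. ∎

The second operation makes rejection rare at the codewords.

**Lemma 15.** *Consider a scheme with $\sigma\le1/2$. Let $\rho:\Omega\to[0,\infty)$ be $\frac12$-Lipschitz and vanish on $K$, and let $R>0$ and $0<\tau\le1$. There is a scheme with the same code, no larger equivocation, slope at most $\sigma+\tau$, rejection at most $e^{-\tau R}$, and function $t+e^{R-\rho}$.*

PROOF. Let $g(z)=(1+e^{R-z})^{-\tau}$. Then $0\le(\ln g)'\le\tau$ and $g(0)\le e^{-\tau R}$. The function $v\mapsto1-(1+v)^{-\tau}$ is increasing and concave, vanishes at $0$, and is at most $v$. Hence
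$$-1\le(\ln(1-g))'\le0,\qquad1-g(z)\le e^{R-z}.$$

Write $U=V(\bot|a,x)$ and evaluate $g$ at $x+\rho(a)$. Keep mass $Ug$ on $\bot$, and give mass $U(1-g)$ to a new output.

As a function of $a$, $\ln U+\ln(1-g)$ has Lipschitz constant at most $\sigma+1/2\le1$. As a function of $x$, its two terms are $1$-Lipschitz and move in opposite directions, so it is again $1$-Lipschitz. The product $Ug$ is nondecreasing in $x$, and $1-Ug\le(1-U)+(1-g)$. The bounds on $g$ now give the stated slope, rejection and function. Splitting an output cannot increase the equivocation. ∎

### 6.2 Reducing the size of a block

Condition (b) involves the cardinality of a block, which can be enormous when $\varepsilon$ is small or $q$ is large. We remove this dependence by sampling coordinates and merging symbols.

**Lemma 16.** *Let $Q$ be a block of sufficiently large length $m$. There is a block $Q'$ of length in $[m-1,m]$ with*
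$$\ln|Q'|\le m^4,\qquad\ln\Lambda_{Q'}\ge\ln\Lambda_Q-O(1/m).$$
*It has $\varepsilon'\le\max\{\varepsilon,1\}$. If $\varepsilon\ge1$, it has $\varepsilon'=\varepsilon$ and length $m$. Moreover, there is a random map $\pi:Q\to Q'$ such that:*

1. *each point of $Q'$ is, with probability one, the image of some fixed point of $Q$;*
2. *if $\ln f$ is $1$-Lipschitz on $Q'$, then $\ln\mathbb Ef(\pi(\cdot))$ is $1$-Lipschitz on $Q$.*

PROOF. Put
$$k=\max\Big\{1,\Big\lfloor\frac1{m^2(\gamma-1)}\Big\rfloor\Big\},\quad\gamma'=1+k(\gamma-1),\quad n'=\lfloor n/k\rfloor,\quad q'=\min\{q,\lceil m^2\gamma'\rceil\}.$$
Either $\gamma'=\gamma$ or $\gamma'\le1+m^{-2}$. This gives $\gamma'\le\kappa q'$ and the assertions on $\varepsilon'$, since $\varepsilon\ge1$ forces $k=1$.

From $\gamma'\le\gamma^k$ we get $n'\varepsilon'\le m$. From $\gamma'-1\ge1/(2m^2)$ we get $\varepsilon'\ge1/(4m^2)$, and so $n'\le4m^3$. Thus
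$$\ln|Q'|\le m+4m^3\ln(2m^2)\le m^4.$$

Note that $\ln\lambda=\ln\gamma-\ln(1+(\gamma-1)/q)$. For $\gamma\le2$ this is $(1-1/q)(\gamma-1)+O((\gamma-1)^2)$, uniformly in $q$. If $k\ge2$, then each of $n(\gamma-1)$, $n'(\gamma'-1)$ and $n'\varepsilon'$ equals $m+O(1/m)$. So the length is as claimed, and replacing $(n,\gamma)$ by $(n',\gamma')$ changes $\ln\Lambda_Q$ by $O(1/m)$. If $k=1$, this replacement changes nothing. Replacing $q$ by a smaller $q'$ costs at most
$$n'(\gamma'-1)/q'\le n'\varepsilon'/m^2\le1/m.$$

To define $\pi$, form $n'$ disjoint groups of $k$ coordinates. Choose one coordinate uniformly and independently from each group, and apply a fixed surjection $\mathbb Z_q\to\mathbb Z_{q'}$ to its value. Inputs that are constant on each group give property 1.

For property 2, change one coordinate and condition on the choices in the other groups. We are then changing one term in an average of $k$ values, and all possible values are within a factor $\gamma'$ of each other. The average changes by a factor of at most $1+(\gamma'-1)/k=\gamma$. ∎

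### 6.3 Assembling the protocol

PROOF OF PROPOSITION 11. Let $L$ be a sufficiently large constant depending on $\kappa$. The numerical inequalities below hold for such an $L$. Put $D=\max\{L,\varepsilon\}$ and $N_1=\lceil D^6/\varepsilon\rceil$.

We will cut $\mathbb Z_q^N$ into blocks, reduce each by Lemma 16, and construct a scheme of slope at most $1$ on the product of the reduced blocks. Apply the maps $\pi$ independently on the blocks. Then $W(o|a)=\mathbb EV(o|\pi(a),0)$ respects $d$ by property 2. Its capacity is at least (7) by property 1.

*The initial scheme.* We start on the one-point space.

- If $\varepsilon\le L$, take $X=[0,\infty)$. Apply Lemma 15, with $\rho=0$, $R=L$ and $\tau=1/8$, to the scheme that always rejects and has $t=0$.
- If $\varepsilon>L$, take $X=\{0,\varepsilon,2\varepsilon,\dots\}$ and $t=1$. Use one output besides $\bot$, with probability $(1-e^{-\varepsilon/8})e^{-x}$. Here $\ln V(\bot|x)\in[-\varepsilon/8,0]$, and distinct points of $X$ are at least $\varepsilon$ apart.

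In both cases
$$\sigma\le1/8,\qquad\beta\le e^{-D/8},\qquad h=0,\qquad1\le s=t^*=\omega\le e^L.$$

*The case $N\ge N_1$.* Let $J$ be the largest integer with $(2^J-1)N_1\le N$. Give block $j$ exactly $2^{j-1}N_1$ coordinates for $j<J$. The last block takes the rest, which is between $2^{J-1}N_1$ and $3\cdot2^{J-1}N_1$ coordinates. Let $Q_j$ be the reduced blocks and $\ell_j$ their lengths. Then
$$\ell_j\ge2^{j-2}D^6,\qquad\ell_1\le4D^6,\qquad2\ell_j-1\le\ell_{j+1}\le7\ell_j,$$
$$\sum_{i\le j}\ell_i\le3\ell_j,\qquad\ln\Big(2\prod_{i\le j}|Q_i|\Big)\le\ell_j^5.$$
The reductions decrease $\ln\Lambda$ by at most $O(\sum_j1/\ell_j)=O(1)$.

Consider $Q=Q_j$, with length $\ell$ and parameters $n',\gamma',\delta'$, and put $r=\ell^{3/4}$. For $Y$ uniform on $Q$, direct calculation gives
$$\mathbb Ee^{-2d(0,Y)}=\Lambda_Q^{-1}\big(1-\delta'(1-1/\gamma')\big)^{n'}.$$
We have $1-1/\gamma'\ge\varepsilon'/(1+\varepsilon')$ and $\varepsilon'\le D\le\ell^{1/5}$. By Markov's inequality,
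$$\Pr(d(0,Y)<2r)\le\Lambda_Q^{-1}\exp\Big(4r-\frac{\delta_0\ell}{1+\ell^{1/5}}\Big)\le\frac{e^{-r}}{\Lambda_Q}.\tag{9}$$

We add the blocks in order. Just before adding a block of length $\ell$, we maintain
$$\sigma\le1/4,\qquad\beta\le\ell^{-2},\qquad\ell^{-4}\le s\le t^*\le e^{2\sqrt\ell},\qquad\omega\ge1.\tag{10}$$
The initial scheme satisfies (10) for $\ell=\ell_1$. To add $Q=Q_j$, choose
$$(\theta,\eta)=\begin{cases}(\ell^{-3},\ \ell^{-2})&\text{if }j<J,\\(\ell^{-1},\ 40\ell^{-1})&\text{if }j=J,\end{cases}\qquad M=\lfloor\theta\Lambda_Q/s\rfloor.$$
By (6), $\Lambda_Q\ge e^{\delta_0\ell}$. Hence $1\le M\le\ell^4\Lambda_Q$ and $\theta/2\le s'\le\theta$.

We check the hypotheses of Lemma 14. Condition (a) follows from (9). Condition (b) follows from $\frac12\ell^{-3}e^{\ell^{3/4}}\ge e^{2\sqrt\ell}\ell^5$. Condition (c) follows from the choice of $\eta$.

The new code has size $s'\Lambda_{Q\times\Omega}/\omega\le e^{3\ell}$. So for $j<J$ the equivocation grows by $O(1/\ell)$ and the slope by at most $20/\ell$. For $j=J$ they grow by $O(1)$ and at most $1/2$, respectively.

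If $j<J$, we next apply Lemma 15 with
$$\rho(y,a)=\tfrac12\min_id(y,b_i),\qquad R=\sqrt\ell,\qquad\tau=\ell^{-1/4},$$
where $b_1,\dots,b_M$ are the $Q$-components of the code. By (9), the average of $e^{R-\rho}$ is at most
$$e^{\sqrt\ell}\big(e^{-r}+M\Pr(d(0,Y)<2r)\big)\le e^{\sqrt\ell-r}(1+\ell^4)\le\ell^{-5}.$$
The density and the waste are thus multiplied by a factor in $[1,1+2\ell^{-2}]$. The other parts of (10) hold for the next block because:

- the slope is at most $1/8+\sum_i(20/\ell_i+\ell_i^{-1/4})\le1/4$;
- the rejection is at most $e^{-\ell^{1/4}}\le(7\ell)^{-2}$;
- the density is at least $\ell^{-3}/2$;
- the peak is at most $e^{2\sqrt\ell}+1+e^{\sqrt\ell}\le e^{2\sqrt{2\ell-1}}$.

After the last block the slope is at most $3/4$, and the density is at least $1/(2\ell_J)\ge1/(2N\varepsilon)$. The lengths grow geometrically, so the waste and the equivocation are $O(1)$. Equation (7) gives the result.

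*The case $N<N_1$.* Now $N\varepsilon<D^6$. If $\varepsilon\le L$, then $\ln\Lambda\le L^6$ and there is nothing to prove.

If $\varepsilon>L$, use a single reduced block $Q$, of length $\ell=N\varepsilon\in[\varepsilon,\varepsilon^6]$. Apply Lemma 14 to the initial scheme with
$$r=\varepsilon/2,\qquad M=\lfloor\Lambda_Q/\ell\rfloor,\qquad\eta=40/\ell.$$
Again $M\ge1$ and $1/(2\ell)\le s'\le1/\ell$. Condition (a) holds because $\Pr(d(0,Y)<\varepsilon)=1/|Q|\le1/\Lambda_Q$. Condition (b) holds because $e^{\varepsilon/2}/(2\ell)\ge\ell^5$. Also $\beta\le e^{-\varepsilon/8}\le\ell^{-2}$, so (c) holds.

The resulting scheme has slope at most $5/8$ and waste $1$. Its code has at most $e^\ell$ words, so its equivocation is $O(1)$. Equation (7) again gives the result. ∎
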